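# On the multiplier rule for implicit systems of nonconstant rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Lagrange problem: minimize $\int_0^1L(t,x,\dot x)\,dt$ between fixed endpoints under the constraint $F(t,x,\dot x)=0$. The data and the minimizer are assumed $C^\infty$, but no rank is assumed constant. We prove the Lagrange multiplier rule on the whole open time interval, with a distribution as multiplier, under a pointwise condition along the minimizer: $F_{\dot x}$ has corank at most one, and $F_x$ maps its kernel onto its cokernel. This covers every single equation with nonzero differential. We also prove a converse. If a normal underdetermined linearization violates the condition on an interval, then it is the linearization of a problem with a weak local minimum that has no multiplier. For underdetermined linearizations with a differential right inverse, this gives a necessary and sufficient criterion for the validity of the rule. In particular, the rule can fail for two smooth equations. We show that it can also fail for three polynomial equations. The positive result follows from an implicit function theorem whose hypotheses involve the linearization along one trajectory only.

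## 1. Introduction

Let $F(t,x,p)\in\mathbb R^m$ and $L(t,x,p)\in\mathbb R$ be smooth, that is $C^\infty$, on $[0,1]\times\mathbb R^n\times\mathbb R^n$, with $m\le n$. We regard

$$F(t,x,\dot x)=0 \tag{1.1}$$

as a control system whose $n-m$ controls have not been singled out. A solution with prescribed values at $0$ and $1$ is called admissible, and the implicit Lagrange problem is

$$\min\Big\{J(x)=\int_0^1L(t,x,\dot x)\,dt\ :\ x\text{ admissible}\Big\}.$$

We write $\|\cdot\|_k$ for the $C^k$ norm. A weak local minimum is a local minimum among admissible $C^1$ trajectories for $\|\cdot\|_1$. The multiplier rule asserts that along such a minimum

$$\frac{d}{dt}\big(\lambda_0L_p+\lambda F_p\big)=\lambda_0L_x+\lambda F_x \tag{1.2}$$

for a constant $\lambda_0$ and a covector $\lambda(t)$, not both zero. It is classical when $F_p$ is onto [2].

Petit [13], extending the geometric theory of Rabier and Rheinboldt [14], treats equations for which $F_p$ is not onto. He reduces $F^{-1}(0)$ step by step to an explicit control system, to which the maximum principle applies. Each step requires a projection of locally constant rank, and his Example 3.20 shows how easily this fails. The theory of Kunkel and Mehrmann [9] for arbitrary index also rests on constant ranks.

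Maximum principles for implicit systems under constraint qualifications are proved in [3, 4, 10]. Applied to (1.1), the conditions of bounded slope type in [3, 10] require that a covector annihilating $F_p$ also annihilate $F_x$. For a submersion $F$, this again makes $F_p$ onto. The Dubovitskii–Milyutin theory of nonregular mixed constraints allows degeneracy in inequalities; see [1, 5] for recent work.

We ask which properties of the linearization along the minimizer can replace constant rank. The difficulty appears already for the constraint $y=0$. Terms of higher order turn it, along nearby trajectories, into

$$y=b(t)\dot y+g(t),$$

where $b$ and $g$ are small and the zeros of $b$ are arbitrary. If $y$ is real, this equation has a small solution. If $y$ and $b$ are complex, it may have no solution at all. We show that this alternative governs the multiplier rule.

Several classical ideas enter the proofs. Lemma 3.1 adapts the method used for invariant manifolds and positive first order equations [6, 11], and Lemma 3.2 is a Briot–Bouquet argument. Lemma 4.1 uses concentrated adjoint solutions, as in the theory of local solvability [12]. The polynomial example combines the Stokes phenomenon of Euler's equation with Schwartz's observation that a linear equation may have no nonzero distribution solution [16]. The Nash–Moser theorem [7, 8] does not apply directly, since it requires inverses along all nearby curves. To our knowledge the theorems of Section 2 are new.

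**Remark 1.1.** Our necessary conditions concern (1.2) and smooth minimizers. We do not prove a maximum condition. Some regularity of the minimizer is indispensable, by Example 2.11.

## 2. Definitions and main results

Let $\bar x$ be a smooth solution of (1.1). Denote by $E(t)$ and $A(t)$ the values of $F_p$ and $F_x$ along $\bar x$. The *linearization* is

$$Ph=E\dot h+Ah.$$

A test function is a smooth function with compact support in $(0,1)$. Intervals have nonempty interior.

**Definition 2.1.** A time $t$ is *regular* if $E(t)$ is onto. It is *simple* if

$$\operatorname{rank}E(t)=m-1,\qquad \operatorname{Im}E(t)+A(t)\operatorname{Ker}E(t)=\mathbb R^m .$$

Otherwise it is *degenerate*. The trajectory is *qualified* if no time in $[0,1]$ is degenerate.

The nondegenerate times form an open subset of $[0,1]$. The simple times of a qualified trajectory may form any closed set, for instance a Cantor set of positive measure.

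**Definition 2.2.** A *multiplier* is a nonzero pair $(\lambda_0,\lambda)$ satisfying (1.2) along $\bar x$, where $\lambda_0\in\mathbb R$ and $\lambda$ is a row of $m$ distributions on $(0,1)$. The trajectory, or its linearization, is *normal* if there is no multiplier with $\lambda_0=0$.

A *perturbation* of $F$ is a smooth map $\hat F$ that equals $F$ for $t$ near $0$ and near $1$. Norms of $\hat F-F$ are taken on the tube $|x-\bar x(t)|\le1$, $|p-\dot{\bar x}(t)|\le 1$. The next notion is a version, with loss of derivatives, of Robinson's stability [15].

**Definition 2.3.** The trajectory $\bar x$ is *stable* if there are $k$, $C$ and $\delta>0$ with the following property. For every perturbation with $\|\hat F-F\|_k\le\delta$, the equation $\hat F(t,x,\dot x)=0$ has a $C^1$ solution on $[0,1]$ with the same values and derivatives as $\bar x$ at both endpoints, and

$$\|x-\bar x\|_1\le C\,\|\hat F(\cdot,\bar x,\dot{\bar x})\|_k .$$

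The following results are proved in the Appendix.

**Theorem 2.4.** (Implicit function theorem) *A smooth trajectory that is qualified and normal is stable.*

For example, let $h$ be a test function with $Ph=0$, and take $\hat F=F(t,x+sh,p+s\dot h)$. The theorem gives admissible trajectories $\bar x+sh+O(s^2)$.

**Theorem 2.5.** (Multiplier rule) *A smooth qualified weak local minimum has a multiplier. More generally, a smooth weak local minimum has a multiplier on the interior of every compact interval without degenerate times.*

When $m=1$, a time is degenerate exactly when $E(t)=A(t)=0$. Hence:

**Corollary 2.6.** *For a single equation, every smooth weak local minimum along which $(F_x,F_p)\neq0$ has a multiplier.*

**Theorem 2.7.** (Converse) *Let $\bar x$ be a smooth trajectory whose degenerate times contain an interval.*

*(a) The trajectory is not stable.*

*(b) Suppose also that $m<n$ and that $\bar x$ is normal. There are smooth $F_1$ and $L_1$ for which $\bar x$ is a weak local minimum without multiplier. The map $F_1$ is affine in $p$, and*

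$$F_1-E\,(p-\dot{\bar x})-A\,(x-\bar x)$$

*vanishes to infinite order on $x=\bar x(t)$.*

**Corollary 2.8.** (Exact criterion) *Let $m<n$, and suppose that $PQ=\mathrm{Id}$ for a linear differential operator $Q$ with smooth coefficients. The following are equivalent.*

*(i) In every smooth implicit Lagrange problem, every smooth weak local minimum with linearization $P$ has a multiplier.*

*(ii) The degenerate times of $P$ contain no interval.*

*When they hold, one can take $\lambda_0=1$ and $\lambda$ smooth.*

For constant matrices, the Smith form provides such a $Q$ whenever $sE+A$ is onto for all $s\in\mathbb C$, which is the usual controllability test. Without $Q$, we do not decide the global rule when the degenerate times form a nonempty nowhere dense set.

The rule also fails in the autonomous setting of [13].

**Theorem 2.9.** *There are autonomous problems on $\mathbb R^4$, with $F$ linear in $\dot x$ and a submersion along a trajectory $\bar x$ affine in $t$, of each of the following kinds.*

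*(a) There are two smooth equations, and $\bar x$ is a weak local minimum with no multiplier on any subinterval.*

*(b) There are three polynomial equations, $L$ is polynomial, and $\bar x$ is the unique global minimum among absolutely continuous admissible trajectories. It has no multiplier on $(0,1)$.*

In (b) the failure is global, since multipliers with $\lambda_0=0$ exist on some subintervals.

**Example 2.10.** The results can be applied after any regular steps of Petit's reduction. In [13, Example 3.20], the system $x_1=0$, $\dot x_1+x_2+\dot x_3^2=0$ reduces to $x_2+\dot x_3^2=0$, where the procedure stops. Corollary 2.6 applies to this last equation, and to any other equation with nonzero differential in its place.

In the other direction, all times are degenerate for the unreduced pendulum of [13, Example 2.9]. That system is well-posed in Petit's sense, but none of its smooth trajectories is stable.

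**Example 2.11.** Take $F=x_1-x_2^2\dot x_3$ and $L=x_2$. Let $\bar x=(0,0,\bar x_3)$ be Lipschitz, with $\dot{\bar x}_3=\pm1$, each value being taken on a set of positive measure in every interval.

Consider a trajectory with $\|\dot x-\dot{\bar x}\|_{L^\infty}<1/2$. Then $\dot x_3$ cannot agree almost everywhere with a continuous function on any interval. Since $\dot x_3=x_1/x_2^2$ where $x_2\ne0$, we get $x_2\equiv0$. Thus $\bar x$ is a local minimum in $W^{1,\infty}$. However, $Ph=h_1$, and (1.2) forces $\lambda_0=0$ and $\lambda=0$. So Corollary 2.6 does not extend to Lipschitz local minima.

## 3. The equation near the simple times

In this section $\bar x$ is qualified. After a translation, $\bar x=0$. Let $Z$ be the compact set of simple times. We measure perturbations on the tube of radius $1/2$ and put

$$r(t)=\hat F(t,0,0).$$

Constants are uniform for $\hat F$ close to $F$.

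### 3.1. A normal form

Near $Z$, the smallest eigenvalue of $EE^T$ is simple. On a finite union of intervals covering $Z$, choose a smooth $SO(m)$-valued matrix whose last row is a corresponding eigenvector. Extend it to $[0,1]$, and multiply $F$ and $\hat F$ by it. We may then write $F=(F',F'')\in\mathbb R^{m-1}\times\mathbb R$, with $E''=0$ on $Z$.

By Definition 2.1, the matrix $\binom{E'}{A''}$ has rank $m$ on $Z$. Let $V(t)$ be a smooth right inverse near $Z$. Substitute

$$x=V(t)\binom zy,\qquad z\in\mathbb R^{m-1},\quad y\in\mathbb R,\quad u=\dot y .$$

The equation becomes $G(t,z,y,\dot z,u)=0$. Along the zero solution, at times in $Z$,

$$(G_{\dot z},G_y)=\begin{pmatrix}I&*\\0&1\end{pmatrix},\qquad G_u=0. \tag{3.1}$$

For $t$ in a compact neighbourhood of $Z$, and small values of the other variables, the equation is therefore equivalent to

$$\dot z=f(t,z,u),\qquad y=g(t,z,u). \tag{3.2}$$

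Both $f$ and $g$ vanish at $(t,0,0)$. So do $f_u$ and $g_u$ when $t\in Z$. Set

$$b(t)=g_u(t,0,0),\qquad R=g_t+g_zf .$$

Cramer's rule and differentiation give, along the zero solution,

$$b=-\frac{\det(EV)}{\det(G_{\dot z},G_y)},\qquad R_u=\dot b+g_zf_u. \tag{3.3}$$

Let $Z_0=\{t\in Z:\dot b(t)=0\}$. The functions $\dot b$, $f_u(\cdot,0,0)$ and $R_u(\cdot,0,0)$ vanish on $Z_0$. The points of $Z\setminus Z_0$ are isolated in $Z$.

With the same $V$, a map $\hat F$ close to $F$ in $C^k$ gives functions $\hat f,\hat g,\hat R$ on a fixed domain, depending continuously on $\hat F$. The mean value formula in the variables $(\dot z,y)$ yields

$$(\hat f,\hat g)(t,0,0)=\Gamma(t)\,r(t), \tag{3.4}$$

with a matrix $\Gamma$ bounded in $C^{k-1}$.

It suffices to find a small Lipschitz solution of

$$\dot z=\hat f(t,z,u),\qquad \hat g_u(t,z,u)\,\dot u=u-\hat R(t,z,u)\quad\text{a.e.} \tag{3.5}$$

Indeed, $y=\hat g(t,z,u)$ is then Lipschitz, with $\dot y=\hat R+\hat g_u\dot u=u$ almost everywhere. So $(z,y)$ is $C^1$ and solves the perturbed form of (3.2).

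### 3.2. Solution near $Z_0$

In the next lemma, $z$ may have any dimension. Norms of derivatives of $f$ and $R$ are taken along $z=u=0$.

**Lemma 3.1.** *Let $I$ be a compact interval on which (3.2) is defined. Fix homogeneous linear boundary conditions for which $\dot z=f_z(t,0,0)z+\phi$ is uniquely solvable, with $\|z\|_0\le K\|\phi\|_0$. Suppose that on $I$*

$$\|\dot b\|_0\le\tfrac18,\qquad \|R_u\|_0+K\|R_z\|_0\|f_u\|_0\le\tfrac18 . \tag{3.6}$$

*Let $(\hat f,\hat g)$ be close enough to $(f,g)$ in $C^3$, and put $\varepsilon=\|(\hat f,\hat g)(\cdot,0,0)\|_2$. Then (3.5) has a solution satisfying the boundary conditions, with*

$$\|z\|_1+\|u\|_0+\operatorname{Lip}u\le C\varepsilon .$$

*It depends continuously on $(\hat f,\hat g)$, with values in $C^0$. Moreover, suppose that $t_*\in I$, $b(t_*)=0$, $z(t_*)=0$, and $(\hat f,\hat g)=(f,g)$ for $t$ near $t_*$. Then $u(t_*)=0$.*

*Proof.* For small continuous $u$, the implicit function theorem in Banach spaces solves the first equation of (3.5) with the boundary conditions. Its solution $z[u]$ satisfies

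$$\|z[u]\|_1\le C(\|u\|_0+\varepsilon),\qquad \|z[u]-z[u']\|_0\le\big(K\|f_u\|_0+o(1)\big)\|u-u'\|_0,$$

where $o(1)$ tends to zero with $u$, $u'$ and $\hat f-f$. Put

$$\beta(t)=\hat g_u(t,z[u],u),\qquad \rho(t)=\hat R(t,z[u],u),$$

and define $\beta',\rho'$ from $u'$ in the same way. Suppose that $u$ and $u'$ are small in Lipschitz norm and that the perturbation is small. By (3.6), for a fixed $C_1$,

$$\|\rho\|_0\le\tfrac14\|u\|_0+C_1\varepsilon,\qquad \operatorname{Lip}\rho\le\tfrac14\operatorname{Lip}u+C_1(\|u\|_0+\varepsilon),\qquad \operatorname{Lip}\beta\le\tfrac12,$$

$$\|\rho-\rho'\|_0\le\tfrac14\|u-u'\|_0,\qquad \|\beta-\beta'\|_0\le C_1\|u-u'\|_0 .$$

For the bound on $\operatorname{Lip}\rho$, we used $\dot\rho=\hat R_t+\hat R_z\dot z+\hat R_u\dot u$ and $|\hat R_t|\le C(\varepsilon+|z|+|u|)$.

Extend $\beta$ and $\rho$ to $\mathbb R$ by their values at the ends of $I$. Let $\Phi_s$ be the flow of the real vector field $\beta$, and set

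$$Tu(t)=\int_0^\infty e^{-s}\rho(\Phi_s(t))\,ds .$$

Gronwall's inequality gives $\operatorname{Lip}\Phi_s\le e^{s/2}$ and $|\Phi_s-\Phi'_s|\le2(e^{s/2}-1)\|\beta-\beta'\|_0$. Consequently

$$\|Tu\|_0\le\|\rho\|_0,\qquad \operatorname{Lip}Tu\le2\operatorname{Lip}\rho,$$

$$\|Tu-Tu'\|_0\le\|\rho-\rho'\|_0+2\operatorname{Lip}\rho\,\|\beta-\beta'\|_0 .$$

Thus $T$, followed by restriction to $I$, preserves the set

$$\|u\|_0\le2C_1\varepsilon,\qquad \operatorname{Lip}u\le4C_1(2C_1+1)\varepsilon .$$

This set is complete for $\|\cdot\|_0$, and $T$ contracts it with ratio $1/2$ when $\varepsilon$ is small. The same holds with $\varepsilon$ replaced by a fixed small upper bound, so the fixed point depends continuously on the data.

We have

$$Tu(\Phi_s(t))=e^s\int_s^\infty e^{-\sigma}\rho(\Phi_\sigma(t))\,d\sigma .$$

Differentiating at $s=0$ gives $\beta\dot u=u-\rho$ at interior points where the fixed point $u$ is differentiable. This is (3.5).

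By continuity, $|u-\rho|\le|\beta|\operatorname{Lip}u$ everywhere on $I$. At $t_*$ we have $|\rho|\le|u|/4$ and $|\beta|\le C|u|$. Hence $|u(t_*)|\le(\frac14+C\varepsilon)|u(t_*)|$, and $u(t_*)=0$. □

### 3.3. Solution near the other simple times

**Lemma 3.2.** *Let $t_0\in Z\setminus Z_0$, and let $I$ be a sufficiently small compact interval that is a neighbourhood of $t_0$ in $[0,1]$. There is an integer $\nu\ge2$ with the following property. Suppose that $(\hat f,\hat g)$ is close to $(f,g)$ in $C^3$, and that for some $\tau\in I$ and some small $\varepsilon$,*

$$\hat g_u(\tau,0,0)=0,\qquad |\hat f(t,0,0)|+|\hat R(t,0,0)|\le\varepsilon|t-\tau|^\nu\quad\text{on }I.$$

*Then (3.5) has a Lipschitz solution with $|(z,u)|\le\varepsilon|t-\tau|^\nu$. It depends continuously on $(\hat f,\hat g,\tau)$, with values in $C^0$.*

*Proof.* Write $s=t-\tau$ and $\xi=(z,u)$. Since $\dot b(t_0)\ne0$, there is $\gamma>0$ such that $|\hat g_u(t,0,0)|\ge2\gamma|s|$ on $I$. For a small fixed $\delta$ and $|\xi|\le\delta|s|^\nu$, it follows that $|\hat g_u(t,\xi)|\ge\gamma|s|$ and $|u-\hat R|\le C|s|$.

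In this region (3.5) reads $\dot\xi=H(t,\xi)$, where $H=(\hat f,(u-\hat R)/\hat g_u)$, and

$$|H(t,0)|\le C_0\varepsilon|s|^{\nu-1},\qquad |H_\xi|\le C_0/|s| .$$

The constant $C_0$ does not depend on $\nu$. Choose $\nu\ge2C_0$. For the norm $\sup|\xi|/|s|^\nu$, the operator

$$\xi\longmapsto\int_\tau^tH(t',\xi(t'))\,dt'$$

has Lipschitz constant at most $1/2$ on the ball of radius $\delta$. It sends $0$ to an element of norm at most $\varepsilon/2$. It therefore has a unique fixed point in this ball, of norm at most $\varepsilon$.

These solutions are uniformly Lipschitz. Continuous dependence follows from uniqueness and the Arzelà–Ascoli theorem. □

### 3.4. Solution modulo a finite dimensional space

**Proposition 3.3.** *There are $k$, $C$ and a finite dimensional space $\mathcal E$ of $\mathbb R^m$-valued test functions with the following property. To each perturbation $\hat F$ close enough to $F$ in $C^k$, one can associate $x\in C^1$ and $e\in\mathcal E$, continuously in $\hat F$, such that*

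$$\hat F(t,x,\dot x)=e(t),\qquad \|x\|_1+\|e\|_k\le C\|r\|_k,$$

*and $x=\dot x=0$ at both endpoints.*

*Proof.* Put $\varepsilon=\|r\|_k$. We take $k\geq4$, and $k\ge\nu+3$ for each of the finitely many integers $\nu$ that occur below.

*Step 0: the case $Z=[0,1]$.* Let $\Theta$ be a fundamental matrix of $\dot z=f_z(t,0,0)z$, and let $\chi$ be a test function of integral $1$. Consider

$$\hat F=(\chi\Theta c,\,0),\qquad c\in\mathbb R^{m-1},$$

and adjoin $c$ to $z$, with the equation $\dot c=0$. By (3.1), the linearized equation for $z$ gains the term $\chi\Theta c$. The conditions $z(0)=z(1)=0$ therefore make the linear problem for $(z,c)$ uniquely solvable.

Both left sides in (3.6) vanish, so Lemma 3.1 and (3.4) give a solution of size $O(\varepsilon)$. Near the endpoints the equation does not involve $c$, and the last assertion of the lemma gives $u=0$ there. Then $y=\dot z=0$ there as well. This settles the case.

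From now on, suppose that some time is regular.

*Step 1: choice of intervals.* Cover $Z_0$ by the relative interiors of finitely many disjoint compact intervals lying in a small neighbourhood of $Z_0$. We may arrange that none of them contains both $0$ and $1$, and that they contain $0$ or $1$ only if this point is in $Z_0$. Their other ends can be taken regular, since $Z\setminus Z_0$ is discrete.

On each interval impose $z=0$ at one point, chosen to be $0$ or $1$ if possible. By Gronwall's inequality, $K$ is bounded independently of these choices. Hence (3.6) holds if the neighbourhood of $Z_0$ is small enough.

The remaining points of $Z$ form a compact discrete set, which is finite. Surround them by intervals as in Lemma 3.2. We take all the intervals disjoint, and we take the interval around an interior point inside $(0,1)$.

*Step 2: local solutions.* Let $t_0\in(0,1)$ be one of the remaining points. By (3.3), the function $\det(\hat F_p(t,0,0)V(t))$ has a unique zero $\tau$ near $t_0$, which depends continuously on $\hat F$.

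Subtract from $\hat F$ the Taylor polynomial of degree $\nu$ of $r$ at $\tau$, multiplied by a fixed test function. We choose this function equal to $1$ on the interval around $t_0$ and to $0$ on the other intervals. The subtracted term is $O(\varepsilon)$ and lies in a fixed finite dimensional space, which we include in $\mathcal E$. It does not change $\hat F_p$. We keep the notation $\hat F$ for the result.

The new residual vanishes to order $\nu+1$ at $\tau$. By (3.4) and Cramer's rule, the hypotheses of Lemma 3.2 hold with $C\varepsilon$ in place of $\varepsilon$. If $t_0$ is $0$ or $1$, they hold with $\tau=t_0$ and no subtraction, because $\hat F=F$ near $t_0$.

Lemmas 3.1 and 3.2 now give solutions on all the chosen intervals, of size $O(\varepsilon)$ in $C^1$. They vanish, together with their derivatives, at $0$ or $1$ when these points are concerned.

Multiply them by a fixed cutoff that is supported in the relative interiors of the intervals and equals $1$ near $Z$. We obtain $x^1\in C^1([0,1])$, with $\|x^1\|_1\le C\varepsilon$ and $x^1=\dot x^1=0$ at the endpoints. The continuous function $\hat F(t,x^1,\dot x^1)$ is $O(\varepsilon)$. It vanishes outside finitely many fixed disjoint compact intervals of regular times, and also at their ends.

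*Step 3: the regular intervals.* On such an interval $[t_1,t_2]$, let $V_0$ be a smooth right inverse of $E$. Let $\Theta$ be a fundamental matrix of

$$P(V_0\xi)=\dot\xi+(AV_0+E\dot V_0)\xi=0,$$

and let $\chi$ be a test function of integral $1$ supported in $(t_1,t_2)$. The map $(\xi,c)\mapsto P(V_0\xi)-\chi\Theta c$ is an isomorphism from

$$\{\xi\in C^1:\xi(t_1)=\xi(t_2)=0\}\times\mathbb R^m$$

onto $C^0$. The implicit function theorem gives $(\xi,c)=O(\varepsilon)$, continuous in $\hat F$, such that $x=x^1+V_0\xi$ solves $\hat F=\chi\Theta c$. We include the functions $\chi\Theta c$ in $\mathcal E$.

At $t_i$ we have

$$\hat F(t_i,x^1,\dot x^1+V_0\dot\xi)=0=\hat F(t_i,x^1,\dot x^1).$$

The left side is a locally injective function of $\dot\xi$, so $\dot\xi(t_i)=0$. The pieces therefore join into a $C^1$ function with the required properties. □

## 4. Construction of obstacles

In this section $N$ is one of the two matrices

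$$\begin{pmatrix}0&0\\0&0\end{pmatrix},\qquad \begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

**Lemma 4.1.** *Let $J$ be a bounded open interval and $k$ an integer. There are a smooth real matrix $B$ and a smooth real vector $g$, compactly supported in $J$ and arbitrarily small in $C^k$, such that*

$$y=(N+B(t))\dot y+g(t),\qquad y\in\mathbb R^2, \tag{4.1}$$

*has no absolutely continuous solution on $J$.*

*Proof.* Translate time so that $0\in J$. Let $\varphi$ be smooth, positive on an open interval $J'\ni0$ with $\overline{J'}\subset J$, and zero elsewhere. For $\eta>0$, consider the operator $S=\eta\varphi\,\frac d{dt}+t$ and its transpose $S^*y=ty-\eta\frac{d}{dt}(\varphi y)$. Put

$$\mu(t)=\exp\Big(-\int_0^t\frac{s+i}{\eta\varphi(s)}\,ds\Big)\quad\text{on }J',\qquad \mu=0\quad\text{elsewhere}.$$

At the ends of $J'$, the derivative $\dot\varphi$ tends to zero while $|t|$ stays away from zero. Comparing logarithmic derivatives gives $|\mu|=O(\varphi^j)$ for every $j$. The $j$-th derivative of $\mu$ is $\mu\varphi^{-j}$ times a smooth function. Hence $\mu$ is smooth, with compact support in $J$, and

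$$(S+i)\mu=0,\qquad (S^2+1)\mu=0 .$$

Choose a real smooth $\gamma$, compactly supported in $J$, with $\int\mu\gamma\ne0$. Multiplication by $\mu$ and integration by parts show that neither of the following systems has an absolutely continuous solution:

$$(S^*+i)(y_1+iy_2)=\gamma;$$

$$\big((S^*)^2+1\big)y_1=\gamma,\qquad y_2=\dot y_1 .$$

Their coefficients of order zero are $t+i+O(\eta)$ and $t^2+1+O(\eta)$. Their other coefficients are supported in $\overline{J'}$ and are $O(\eta)$ in $C^k$. Dividing by the coefficients of order zero gives (4.1), for the first and the second value of $N$ respectively. It remains to take $\eta$ small, and then $\gamma$ small. □

**Lemma 4.2.** *Every interval of degenerate times contains a compact interval $I\subset(0,1)$ on which one of the following holds.*

*(i) There is a smooth nowhere vanishing row $\psi$ with $\psi P=0$.*

*(ii) There are smooth matrices $\Psi$, of size $2\times m$ and rank $2$, and $Y$, of size $2\times n$, such that*

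$$\Psi Px=y-N\dot y,\qquad y=Yx .$$

*Proof.* Pass to an interval on which $E$ has constant rank. If its corank is at least two, take for $\Psi$ two independent smooth rows annihilating $E$, and put $Y=\Psi A$ and $N=0$.

If the corank is one, let $\psi_1\neq0$ be a smooth row annihilating $E$. If $\psi_1A$ vanishes identically, (i) holds. Otherwise, shrink the interval so that $\psi_1A$ is nowhere zero. Degeneracy means that $\psi_1A$ vanishes on $\operatorname{Ker}E$, so $\psi_1A=-\psi_2E$ for a smooth row $\psi_2$. The two rows are independent, because $\psi_1E=0$ and $\psi_2E\ne0$. Set

$$y_1=\psi_1Ax,\qquad y_2=\Big(\frac{d}{dt}(\psi_1A)+\psi_2A\Big)x .$$

Then $\psi_1Px=y_1$ and $\psi_2Px=y_2-\dot y_1$. □

We now place copies of (4.1) at every small distance from the zero trajectory.

**Proposition 4.3.** *Suppose that (ii) holds on a compact interval $I\subset[0,1]$. There is a smooth $F_1$, affine in $p$, such that $F_1-Ep-Ax$ vanishes to infinite order on $x=0$, and which has the following property. A Lipschitz solution of $F_1=0$ vanishes on $I$ if it vanishes at one point of $I$, or if $|x|\le1/8$ and $\operatorname{Lip}x\le1$.*

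*Proof.* Let $\chi$ be smooth on $\mathbb R^n$, equal to $1$ for $1/4\le|x|\le2$, and supported in $1/8<|x|<4$. Choose pairwise disjoint finite sets $X_j$, $j\geq1$, in the interior of $I$, such that every point of $I$ is within $4^{-j}$ of $X_j$.

Around each point of $X_j$ take an open interval in $I$, which we call an interval of level $j$. We take its radius less than $4^{-j}$, and less than a third of every distance between distinct points of $X_1\cup\dots\cup X_{j+3}$. Distinct intervals whose levels differ by at most three are then disjoint.

Apply Lemma 4.1 on each interval of level $j$, and let $B_j$ and $g_j$ be the sums of the resulting functions. With $\Psi^+$ a smooth right inverse of $\Psi$, set

$$F_1=Ep+Ax-\sum_{j\ge1}\chi(2^jx)\,\Psi^+\big(B_j\,(Yp+\dot Yx)+g_j\big).$$

We choose $B_j$ and $g_j$ so small that the coefficients of the $j$-th term, as an affine function of $p$, have $C^j$ norm at most $2^{-j}$. The sum is then smooth. Each term vanishes near $x=0$, so the sum vanishes there to infinite order.

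Let $x$ be a solution with Lipschitz constant $H$. Suppose that

$$2^{-j-1}\le|x(t_*)|\le2^{-j}$$

for some $t_*\in I$ and some $j\geq1$ with $2^j\ge8H$. There is an interval of level $j$ all of whose points are within $2\cdot4^{-j}$ of $t_*$. On it, $2^{-j-2}\le|x|\le2^{-j+1}$. Thus $\chi(2^jx)=1$ there, and $\chi(2^lx)=0$ for $|l-j|>3$.

Only the $j$-th term is therefore present on this interval. Multiplying the equation by $\Psi$ shows that $y=Yx$ solves (4.1), which is impossible.

Hence, on $I$, the function $|x|$ takes no value in $(0,2^{-j}]$ whenever $j\geq1$ and $2^j\ge8H$. Both assertions follow. □

The last lemma is standard. We use the counting argument of [7, §2.3.8].

**Lemma 4.4.** *If $m<n$, every interval contains the support of a nonzero test function $h$ with $Ph=0$.*

*Proof.* Consider $U\varphi=\sum_{j=0}^m(c_j\varphi)^{(j)}$, with $c_j(t)\in\mathbb R^n$. Moving the coefficients of $P$ inside the derivatives gives

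$$PU\varphi=\sum_{j=0}^{m+1}(d_j\varphi)^{(j)},$$

where the $d_j$ are linear combinations of the undifferentiated $c_l$, with smooth coefficients. The conditions $d_j=0$ form $m(m+2)$ linear equations in $n(m+1)>m(m+2)$ unknowns. On a subinterval where their rank is constant, they have a smooth nowhere vanishing solution. There $U\neq0$ and $PU=0$. Take $h=U\varphi$ for a suitable test function $\varphi$. □

## 5. Appendix

### 5.1. Proofs of the general results

*Proof of Theorem 2.4.* Take $\bar x=0$, and let $k$, $C$, $\mathcal E$ be given by Proposition 3.3. Write $|a|=\|a\|_k$ for $a\in\mathcal E$.

By normality and the Hahn–Banach theorem, the image under $P$ of the test functions is $C^k$-dense in the test functions. So there is a linear map $a\mapsto h_a$, from $\mathcal E$ to the test functions, such that

$$\|Ph_a-a\|_k\le\frac{|a|}{4C}.$$

Given a perturbation $\hat F$, put $\varepsilon=\|\hat F(\cdot,0,0)\|_k$ and

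$$\hat F_a(t,x,p)=\hat F(t,x+h_a,p+\dot h_a)-a(t).$$

This is again a perturbation of $F$. By Taylor's formula,

$$\|\hat F_a(\cdot,0,0)\|_k\le\varepsilon+\frac{|a|}{4C}+C'\big(\|\hat F-F\|_{k+1}+|a|\big)|a|\le\varepsilon+\frac{|a|}{2C}$$

when $\|\hat F-F\|_{k+1}$ is small and $|a|\le2C\varepsilon$.

Proposition 3.3 gives $x_a$ and $e_a$, continuous in $a$, such that $x_a+h_a$ solves $\hat F=a+e_a$ and

$$\|x_a\|_1+|e_a|\le C\varepsilon+|a|/2 .$$

Thus $a\mapsto-e_a$ maps the closed ball of radius $2C\varepsilon$ in $\mathcal E$ into itself. Brouwer's theorem gives a fixed point. For this $a$, the function $x_a+h_a$ solves $\hat F=0$, has the required endpoint values and derivatives, and is $O(\varepsilon)$ in $C^1$. So $\bar x$ is stable, with the integer $k+1$. □

*Proof of Theorem 2.5.* Adjoin a variable $x_0$ and the equation $\dot x_0-L(t,x,\dot x)=0$, and lift $\bar x$ accordingly. The kernel and the cokernel of

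$$\begin{pmatrix}1&-L_p\\0&E\end{pmatrix}$$

are naturally those of $E$, so the lifted trajectory is qualified.

A distribution $(\mu,\lambda)$ annihilates the range of the enlarged linearization exactly when $\mu$ is constant and $(-\mu,\lambda)$ satisfies (1.2). If $\bar x$ has no multiplier, the lifted trajectory is therefore normal, and hence stable.

Let $\chi$ be a test function of integral $1$. Replace the new equation by $\dot x_0-L=s\chi(t)$, with $s>0$ small. Stability gives an admissible $x$ with $\|x-\bar x\|_1=O(s)$. Since the endpoint values of $x_0$ are unchanged, $J(x)=J(\bar x)-s$. This contradicts minimality.

The same argument applies on any compact interval without degenerate times. The competitor agrees with $\bar x$ to first order at the ends of the interval, so its extension by $\bar x$ is $C^1$. □

*Proof of Theorem 2.7.* Take $\bar x=0$ and apply Lemma 4.2.

(a) Suppose that $\bar x$ is stable. In case (ii), take sufficiently small $B$ and $g$ from Lemma 4.1, supported in the interior of $I$, and put

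$$\hat F_s=F-\Psi^+\big(B\,(Yp+\dot Yx)+sg\big),\qquad 0<s\le1 .$$

Stability gives solutions with $\|x_s\|_1=O(s)$. Along a sequence $s\to0$, the functions $x_s/s$ converge uniformly to a Lipschitz function $h$, and their derivatives converge weakly-$*$ in $L^\infty$. The nonlinear terms in the equation are $O(s^2)$, so $y=Yh$ solves (4.1). This is a contradiction.

In case (i), use $\hat F_s=F-sg$, where $g$ is a test function supported in $I$ with $\psi g\not\equiv0$. The same limit gives $Ph=g$, which contradicts $\psi P=0$.

(b) Case (i) is excluded by normality, since a cutoff of $\psi$ would be a multiplier with $\lambda_0=0$. Take $F_1$ from Proposition 4.3. Take $h$ from Lemma 4.4, supported in $I$, and put $L_1=h(t)\cdot x$.

Every trajectory close to $0$ in $C^1$ vanishes on $I$, so it has cost zero. Thus $0$ is a weak local minimum. Testing (1.2) against $h$ gives $\lambda_0\int|h|^2=0$. Hence $\lambda_0=0$, and normality gives $\lambda=0$. □

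*Proof of Corollary 2.8.* Since $Q^*P^*=\mathrm{Id}$, the operator $P$ is normal. So (i) implies (ii), by Theorem 2.7(b).

Assume (ii). Put $\ell=L_x-\frac d{dt}L_p$ along the minimum, so that (1.2) reads $\lambda_0\ell+P^*\lambda=0$. On a compact interval without degenerate times, Theorem 2.5 gives a multiplier. Applying $Q^*$ yields $\lambda=-\lambda_0Q^*\ell$. Hence $\lambda_0\neq0$, and $\ell-P^*Q^*\ell=0$ on this interval.

These intervals cover a dense set, so the identity holds everywhere by continuity. Thus $(1,-Q^*\ell)$ is a smooth multiplier. □

### 5.2. The autonomous counterexamples

*Proof of Theorem 2.9(a).* For $\xi=(y_1,y_2,w)$, take $P\xi=(y_1,y_2)$. Property (ii) of Lemma 4.2 holds on $I=[0,1]$, with $\Psi=\mathrm{Id}$ and $N=0$. Write the map of Proposition 4.3 as

$$F_1=\alpha(t,\xi)+\beta(t,\xi)p .$$

Its defining series extends it smoothly to all $t\in\mathbb R$.

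On $\mathbb R^4$, with coordinates $(s,\xi)$, consider

$$\alpha(s,\xi)\dot s+\beta(s,\xi)\dot\xi=0,\qquad L=w,\qquad \bar x(t)=(t,0).$$

An admissible trajectory close to $\bar x$ in $C^1$ can be parametrized by $s$. It then solves $F_1=0$ with $\xi(0)=0$, so $\xi\equiv0$. Hence $\bar x$ is a weak local minimum.

The linearization is $h\mapsto(h_{y_1},h_{y_2})$. On any subinterval, the $w$ component of (1.2) gives $\lambda_0=0$, and the $y$ components give $\lambda=0$. □

*Proof of Theorem 2.9(b).* Use coordinates $(s,w,y)\in\mathbb R\times\mathbb R\times\mathbb C$, and put

$$\sigma(s)=(s^2-1)^3,\qquad \kappa(s)=\sigma(s)-2s(s+i).$$

The polynomial $\kappa$ has no real zero, since $\operatorname{Im}\kappa=-2s$ and $\kappa(0)=-1$. The three real equations are

$$\sigma(s)\dot w-4sw\,\dot s=0, \tag{5.1}$$

$$(s+i)\sigma(s)w^2\dot y+4\kappa(s)\big((s+i)^4y-w^2\big)\dot s=0 . \tag{5.2}$$

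The endpoints are $(-2,0,0)$ and $(2,0,0)$. We take

$$L=\dot s^2+w\dot s,\qquad \bar x(t)=(4t-2,0,0).$$

*Minimality.* Let $\varphi(s)=\exp\big(-(s^2-1)^{-2}\big)$, extended by $0$ at $s=\pm1$. It satisfies $\sigma\varphi'=4s\varphi$.

Consider an absolutely continuous admissible trajectory. On each component of $\{t:s(t)\ne\pm1\}$, equation (5.1) gives $w=c\,\varphi(s)$ for a constant $c$. On the components containing $0$ or $1$, we have $c=0$.

We claim that $c=0$ also on a component along which $s$ passes from $-1$ to $1$, or from $1$ to $-1$. Suppose not, and put

$$\phi(s)=-\frac{(s+i)^4}{c^2\varphi(s)^2},\qquad\text{so that}\qquad \frac{\phi'}{\phi}=\frac{4\kappa}{(s+i)\sigma}.$$

Equation (5.2) becomes

$$\frac d{dt}\big(e^{-\phi(s)}y\big)=e^{-\phi(s)}\,\frac{\phi'(s)}{\phi(s)}\,\dot s . \tag{5.3}$$

Since $(\pm1+i)^4=-4$, the function $\phi$ tends to infinity as $s\to\pm1$, with argument tending to $0$ modulo $2\pi$. As $y$ is bounded, the left side of (5.3) has improper integral zero over the component.

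As $s$ increases from $-1$ to $1$, the argument of $\phi$ decreases by $2\pi$. Close the curve $\phi$ far out in the right half-plane. By the residue theorem, the integral of the right side of (5.3) is

$$\int e^{-\phi}\,\frac{d\phi}{\phi}=\pm2\pi i .$$

This contradiction proves the claim.

On every remaining component, $s$ has the same value at both ends, so $\int w\dot s\,dt=0$ there. Also, $\dot s=0$ almost everywhere on $\{s=\pm1\}$. Therefore

$$J=\int_0^1\dot s^2\,dt\ge16,$$

with equality only for $s=4t-2$. In that case $w=0$ by the above, and (5.2) gives $y=0$. So $\bar x$ is the unique global minimum.

*Absence of multipliers.* With $s=4t-2$, the linearization is

$$Ph=\big(\sigma\dot h_w-16s\,h_w,\ \ 16\kappa\,(s+i)^4h_y\big).$$

Since $\sigma$ and $s$ have no common zero, $F$ is a submersion along $\bar x$. On test functions, the first variation of $J$ is $4\int h_w\,dt$.

Varying $h_y$ shows that the multipliers of (5.2) vanish. Next take $h_w=\varphi(s)$ for $|s|<1$ and $h_w=0$ elsewhere, the other components being zero. This is a test function in $\operatorname{Ker}P$ with $\int h_w>0$, so $\lambda_0=0$.

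The multiplier $\lambda_1$ of (5.1) therefore satisfies

$$\frac d{dt}(\sigma\lambda_1)+16s\lambda_1=0 .$$

On each of the three intervals where $s\neq\pm1$, it is a constant multiple of $1/(\sigma\varphi)$. This function has constant sign on each interval and grows faster than every power at $s=\pm1$. It does not extend as a distribution across these points, so the constants are zero.

Thus $\lambda_1$ is a finite sum of derivatives of Dirac masses at $s=\pm1$. Since $\sigma$ has triple zeros there, the derivative of highest order in $16s\lambda_1$ cannot be cancelled by $\frac d{dt}(\sigma\lambda_1)$. Hence $\lambda_1=0$. □

## References

[1] J. Becerril, K. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834 (2026).

[2] G. A. Bliss, The problem of Lagrange in the calculus of variations, *Amer. J. Math.* 52 (1930).

[3] F. Clarke, M. R. de Pinho, Optimal control problems with mixed constraints, *SIAM J. Control Optim.* 48 (2010).

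[4] E. N. Devdariani, Yu. S. Ledyaev, Maximum principle for implicit control systems, *Appl. Math. Optim.* 40 (1999).

[5] A. V. Dmitruk, N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, *SIAM J. Control Optim.* 60 (2022).

[6] N. Fenichel, Persistence and smoothness of invariant manifolds for flows, *Indiana Univ. Math. J.* 21 (1971).

[7] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[8] R. S. Hamilton, The inverse function theorem of Nash and Moser, *Bull. Amer. Math. Soc.* 7 (1982).

[9] P. Kunkel, V. Mehrmann, Optimal control for unstructured nonlinear differential-algebraic equations of arbitrary index, *Math. Control Signals Systems* 20 (2008).

[10] A. Li, J. J. Ye, Necessary optimality conditions for implicit control systems with applications to control of differential algebraic equations, *Set-Valued Var. Anal.* 26 (2018).

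[11] J. Moser, A rapidly convergent iteration method and non-linear partial differential equations I, *Ann. Scuola Norm. Sup. Pisa* 20 (1966).

[12] L. Nirenberg, F. Treves, Solvability of a first order linear partial differential equation, *Comm. Pure Appl. Math.* 16 (1963).

[13] P. Petit, On the optimal control of implicit systems, *ESAIM Control Optim. Calc. Var.* 3 (1998), 49–81.

[14] P. J. Rabier, W. C. Rheinboldt, A geometric treatment of implicit differential-algebraic equations, *J. Differential Equations* 109 (1994).

[15] S. M. Robinson, Stability theory for systems of inequalities II: differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976).

[16] L. Schwartz, *Théorie des distributions*, Hermann, 1966.
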